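\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\intk}{\operatorname{int}\K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\title{On the spectral gap of Dikin walks\\ between the Lewis and John ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

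\begin{abstract}
We ask how the spectral gap of the Lee--Sidford Dikin walk depends on the Lewis exponent $p$, from the customary choice $p\asymp\log m$ up to the exact John ellipsoid at $p=\infty$.
Our first result bounds the relaxation time on a polytope with $m$ constraints in $\R^d$ by $O(\min\{d^2p^2\log m,\ d^4p,\ d^7\})$.
The key observation is that the error in linearizing the Lewis fixed-point equation is nonnegative, so that one trace identity gives its total mass.
For the usual Lee--Sidford metric, this is a short proof of $\chi^2$-contraction on the time scale $d^2\log^3m$, improving the $d^2\log^{22}m$ bound of Chen and Kook.
Our second result shows that all three regimes are sharp up to logarithmic factors: for every $p\ge\log^5d$, a single polytope with at most $d^2$ constraints defeats every step size.
In particular, the $\Omega(d^{-7})$ spectral gap obtained by Gustafson and Narayanan for John's walk has the optimal exponent.
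\end{abstract}

\section{Introduction}

The Dikin walk of Kannan and Narayanan~\cite{KN12} samples from a polytope by proposing steps shaped like an inscribed ellipsoid centered at the current point. For $m$ constraints in $\R^d$, the ellipsoid of the logarithmic barrier leads to $\Ot(md)$ steps from a warm start. Removing the factor $m$ calls for a larger ellipsoid, and the obvious candidate is the largest one. Gustafson and Narayanan~\cite{GN23} analyzed this choice, which they called John's walk. They proved that its conductance is $\Omega(d^{-7/2})$, so that its relaxation time (the inverse spectral gap) is $O(d^7)$.

Smoothed versions of the John ellipsoid have received much better guarantees. Chen, Dwivedi, Wainwright, and Yu~\cite{CDWY18} obtained $\Ot(d^{5/2})$ with approximate John weights. Laddha, Lee, and Vempala~\cite{LLV20} proposed the Lee--Sidford (LS) metric~\cite{LS19}, built from $\ell_p$-Lewis weights with $p\asymp\log m$, and Kook~\cite{Koo26} proved an $\Ot(d^{9/4})$ bound for it.

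Chen and Kook~\cite{CK26} then reached $\Ot(d^2)$ in two ways. Their first proof uses one derivative of the metric and gives total-variation mixing from a warm start. Their second uses a fourth-order bootstrap and gives relaxation time $O(d^2\log^{22}m)$. Lu~\cite{Lu26} obtained an $\Ot(d^2)$ relaxation time through derivative estimates of all orders, and \cite{CK26} also reports concurrent work of Song and Zhang. Samplers of other kinds can need fewer iterations when $m$ is small~\cite{GSTY26}; our subject is the Dikin walk itself.

The LS ellipsoid converges to the John ellipsoid as $p\to\infty$. Thus $d^2$ and $d^7$ are bounds for the two ends of a one-parameter family, all of whose members approximate the symmetrized polytope within a factor $O(\sqrt d)$. The analyses of the LS walk fix $p$ at a polylogarithmic value and absorb it into the $\Ot$ notation. They do not say whether the five powers of $d$ between the two ends belong to the walk or to its analysis. We therefore ask: \emph{how does the spectral gap depend on $p$?}

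We answer this with two main results. Theorem~\ref{thm:upper} bounds the relaxation time by $\Ot(\min\{d^2p^2,d^4p,d^7\})$. Its proof controls acceptance at every point without a higher-order expansion, and at $p\asymp\log m$ it gives $O(d^2\log^3m)$. Theorem~\ref{thm:lower} matches the bound, up to logarithmic factors, for every $p\ge\log^5d$, even if the step size is tuned to the polytope. Smoothing the John ellipsoid is therefore necessary for a $d^2$ relaxation time. Table~\ref{tab} lists the three regimes.

\begin{table}[h]
\centering
\caption{The worst case over polytopes, up to logarithmic factors.}\label{tab}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Lewis exponent & Largest usable step & Relaxation time & Obstruction\\
\midrule
$\log^5d\le p\le d^2$ & $p^{-1}d^{-1/2}$ & $d^2p^2$ & Lemmas~\ref{lem:sym} and~\ref{lem:tilt}\\
$d^2\le p\le d^3$ & $p^{-1/2}d^{-3/2}$ & $d^4p$ & Lemma~\ref{lem:tilt}\\
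$d^3\le p\le\infty$ & $d^{-3}$ & $d^7$ & Lemma~\ref{lem:tilt}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes notation and defines the walk and the family of metrics.

\subsection{Basic setup and notation}

The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$, $O$, and $\Omega$, are universal. In particular, they never depend on $p$. The notation $\Ot$ hides powers of $\log m$. We use $\inner{\cdot,\cdot}$ for the Euclidean and Frobenius inner products. For a positive-definite $d\times d$ matrix $B$, let
\[
\Psi(B):=\Tr B-d-\log\det B\ge0 .
\]
If $\frac12I\preceq B\preceq2I$, then $\Psi(B)\asymp\Psi(B^{-1})\asymp\norm{B-I}_{\rm F}^2\asymp\norm{B^{-1}-I}_{\rm F}^2$.

\paragraph{Polytopes and targets.}
Let $\K=\{x\in\R^d:Ax\le b\}$ be bounded and full-dimensional, with nonzero rows $a_1,\dots,a_m$. For $x\in\intk$, let $A_x$ have rows $a_{x,i}:=a_i/(b_i-a_i\tp x)$. The target is $\pi_\theta\propto e^{-\theta\tp x}\,\mathbb I_\K(x)$ for some $\theta\in\R^d$.

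\subsection{The Dikin walk and its spectral gap}

Given a positive-definite local metric $g$ and a step size $\eta>0$, the Dikin walk at $x$ proposes $Y\sim\mathcal P_x:=\mathsf N(x,\eta^2g(x)^{-1})$. Write $\mathsf p_x$ for the density of $\mathcal P_x$, and set
\[
\Theta(x,y):=\log\frac{\mathsf p_x(y)}{\mathsf p_y(x)}\quad\text{for }y\in\intk,\qquad \Theta(x,y):=+\infty\quad\text{otherwise}.
\]
The proposal is accepted with probability $1\wedge\exp(-\inner{\theta,Y-x}-\Theta(x,Y))$. The resulting kernel $\cT$ is $\pi_\theta$-reversible. For a stationary step $(X_0,X_1)$, define
\[
\gap(\cT):=\inf_F\frac{\E(F(X_1)-F(X_0))^2}{2\Var F(X_0)} .
\]
The \emph{relaxation time} is $1/\gap(\cT)$. The lazy kernel $\widetilde\cT=(I+\cT)/2$ satisfies
\begin{equation}\label{eq:chi}
\chi^2(\nu_0\widetilde\cT^N\,\|\,\pi_\theta)\le\bigl(1-\tfrac12\gap(\cT)\bigr)^{2N}\chi^2(\nu_0\,\|\,\pi_\theta),
\end{equation}
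and no smaller factor is valid for all $\nu_0$.

\subsection{From the Lee--Sidford metric to the John metric}\label{sec:metrics}

\paragraph{Finite $p$.}
Let $4\le p<\infty$ and $q:=p/2$. The LS metric $g_p(x)$ is the unique positive-definite solution $g$ of
\begin{equation}\label{eq:fixed}
g=\sum_i\tau_i^{q-1}a_{x,i}a_{x,i}\tp,\qquad \tau_i:=a_{x,i}\tp g^{-1}a_{x,i}.
\end{equation}
The numbers $w_{x,i}:=\tau_i^q$ are the $\ell_p$-Lewis weights of $A_x$, so $g_p(x)=A_x\tp W_x^{1-2/p}A_x$ with $W_x=\operatorname{Diag}w_x$. The weights exist, are unique, and are smooth in $x$. They satisfy $0<w_{x,i}\le1$ and $\sum_iw_{x,i}=d$~\cite{CP15,LS19}. The metrics in~\cite{CK26} carry a scalar factor, which only rescales $\eta$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_i\tau_i^{q-1}\le d\,(m/d)^{2/p}.
\end{equation}

\paragraph{The endpoint.}
Let $g_\infty(x)^{-1}$ be the unique maximizer of $\det M$ over $M\succ0$ with $a_{x,i}\tp Ma_{x,i}\le1$ for all $i$. This describes the largest ellipsoid in $\K$ centered at $x$. The following fact, proved in \S\ref{app}, extends estimates that are uniform in $p$ to $p=\infty$.

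\begin{fact}\label{fact:limit}
If $p\to\infty$ and $A_x$ converges to a matrix of full column rank, then $g_p(x)$ converges to the metric $g_\infty(x)$ of the limit.
\end{fact}

On a product of polytopes, $g_p$ is block diagonal, by uniqueness. Hence $\Theta$ is the sum of the corresponding quantities for the factors. From now on, $g=g_p$.

\paragraph{Normalized coordinates.}
To study the walk at a point $x$, change coordinates affinely and rescale the rows so that $x=0$, $b=\mathbf 1$, and $g(0)=I$. Put $w_i:=w_{0,i}$, $u_i:=a_i/\norm{a_i}$, and $U_i:=u_iu_i\tp$. Then \eqref{eq:fixed} at the origin reads
\begin{equation}\label{eq:frame}
\sum_iw_iU_i=I,\qquad a_i=w_i^{1/p}u_i .
\end{equation}
Conversely, any decomposition $\sum_iw_iU_i=I$ with positive weights \emph{generates} through \eqref{eq:frame} a system $Ax\le\mathbf 1$ with $g(0)=I$.

For $y\in\intk$, write $M:=g(y)^{-1}$, $\Delta:=g(y)-I$, and $z_i:=a_i\tp y$. Then $w_{y,i}=w_i(u_i\tp Mu_i)^q(1-z_i)^{-p}$, and \eqref{eq:fixed} at $y$ reads
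\begin{equation}\label{eq:rho}
g(y)=\sum_iw_ie^{\rho_i}U_i,\qquad \rho_i:=(q-1)\log(u_i\tp Mu_i)-p\log(1-z_i).
\end{equation}
A proposal from the origin is $y=\eta\xi$ with $\xi\sim\mathsf N(0,I)$. If it is feasible, then
\begin{equation}\label{eq:theta}
2\Theta(0,y)=\inner{Z,\Delta}+\Psi(g(y)),\qquad Z:=\xi\xi\tp-I .
\end{equation}

\section{Main results}

We give an upper bound on the relaxation time, a matching family of examples, and one consequence for each end of the range of $p$.

\subsection{A spectral gap for every Lewis exponent}

\begin{theorem}[Upper bound on the relaxation time]\label{thm:upper}
Let $4\vee\log m\le p\le\infty$. For every polytope $\K\subset\R^d$ with $m$ constraints, every exponential target, and every step size
\begin{equation}\label{eq:step}
0<\eta\le c\max\Bigl\{\frac1{p\sqrt{d\log m}},\ \frac1{\sqrt{pd^3}},\ \frac1{d^3}\Bigr\},
\end{equation}
the Dikin walk with metric $g_p$ has $\gap(\cT)\gtrsim\eta^2/d$. At the largest such step size,
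\[
1/\gap(\cT)\lesssim\min\{d^2p^2\log m,\ d^4p,\ d^7\}.
\]
\end{theorem}

The third term is essentially the bound of~\cite{GN23}, made uniform in $p$. The first two terms are the new estimates.

\paragraph{Why is no higher-order expansion needed?}
The difficulty in \eqref{eq:theta} is that $\Delta$ depends on $\xi$ and may correlate with $Z$. The works~\cite{Koo26,CK26,Lu26} control this correlation by differentiating the Lewis weights repeatedly along the proposal. We instead show that the nonlinear part of $\Delta$ is a nonnegative combination of $m$ matrices determined by the base point. The sum of the coefficients is given by a trace. However the coefficients depend on $\xi$, it then suffices to test $Z$ against these $m$ fixed matrices, at the cost of a factor $\log m$.

\subsection{Sharpness of the three regimes}

Set
\[
\eta_\star:=\max\Bigl\{\frac1{p\sqrt d},\ \frac1{\sqrt{pd^3}},\ \frac1{d^3}\Bigr\},\qquad\text{so that}\qquad \frac d{\eta_\star^2}=\min\{d^2p^2,\ d^4p,\ d^7\}.
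\]

\begin{theorem}[Lower bound on the relaxation time]\label{thm:lower}
Let $d$ be sufficiently large and $\log^5d\le p\le\infty$. There is a polytope in $\R^d$ with at most $d^2$ constraints on which the Dikin walk with metric $g_p$ and uniform target satisfies
\begin{enumerate}
\item[(i)] $\gap(\cT)\lesssim\eta^2d^{-1}\log^{10}d$ for every $\eta>0$;
\item[(ii)] $\gap(\cT)\le\exp(-c\log^2d)$ for every $\eta\ge\eta_\star\log^{200}d$.
\end{enumerate}
In particular, for every step size, $1/\gap(\cT)\ge\min\{d^2p^2,d^4p,d^7\}/\log^Cd$.
\end{theorem}

We have not optimized the logarithms. Part (ii) uses sets of very small measure, so it is a statement about the rate in \eqref{eq:chi} and gives no lower bound on mixing from a warm start.

\paragraph{Why three regimes?}
A proposal changes the metric by $\norm\Delta_{\rm F}^2\lesssim\kappa:=\min\{pd\eta^2,d\eta\}$. The nonlinear part of $\Delta$ contributes $\Ot(p\kappa)$ to $\inner{Z,\Delta}$, while Cauchy--Schwarz bounds all of $\inner{Z,\Delta}$ by $O(d\sqrt\kappa)$. Solving $\min\{p\kappa,d\sqrt\kappa\}=1$ gives $\eta=\eta_\star$. The examples show that even the Cauchy--Schwarz bound is attained: for almost all directions $\xi$, the change of the ellipsoid can align with $\xi\xi\tp$.

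\subsection{The Lee--Sidford walk and John's walk}

At the lower end of the range, Theorem~\ref{thm:upper} replaces the factor $\log^{22}m$ in \cite[Corollary~4]{CK26} by $\log^3m$.

\begin{corollary}[$\chi^2$-contraction for the LS metric]\label{cor:LS}
Let $m\ge3$, $p=2(1+\log m)$, and $\eta=c\,(d\log^3m)^{-1/2}$. For every exponential target, initial distribution $\nu_0$, and $N\ge0$,
\[
\chi^2(\nu_0\widetilde\cT^N\,\|\,\pi_\theta)\le\exp\Bigl(-\frac{N}{Cd^2\log^3m}\Bigr)\,\chi^2(\nu_0\,\|\,\pi_\theta).
\]
\end{corollary}

At the upper end, the walk of~\cite{GN23} proposes uniformly from $\{y:(y-x)\tp g_\infty(x)(y-x)\le r^2\}$ and applies the Metropolis filter for the uniform target. Theorem~\ref{thm:lower} extends to this proposal.

\begin{corollary}[The exponent $7$ is optimal for John's walk]\label{cor:John}
For all large $d$, there is a polytope in $\R^d$ with at most $d^2$ constraints on which John's walk has spectral gap $\Ot(d^{-7})$ and conductance $\Ot(d^{-7/2})$, for every radius $r>0$.
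\end{corollary}

\section{Proof of Theorem~\ref{thm:upper} via one-sided linearization}

The proof has three steps. We first linearize \eqref{eq:rho} with a nonnegative error. We then bound the mass of the error by a Bregman divergence of $\log\det g$. Finally, we deduce acceptance at every point and apply a standard conductance argument. We use normalized coordinates throughout.

\subsection{Linearization and stability of the metric}

For finite $p$, define two operators on symmetric matrices by
\[
\cG B:=\sum_iw_i\inner{U_i,B}\,U_i,\qquad \cR:=(\mathrm{Id}+(q-1)\cG)^{-1}.
\]
Since $\cG$ is positive semidefinite, so is $\cR$, and $\cR$ is a contraction in Frobenius norm. By \eqref{eq:frame}, $\Tr\cG B=\Tr B$.

\begin{lemma}[One-sided linearization]\label{lem:lin}
Let $4\le p<\infty$ and $y\in\intk$, and put $r_i:=e^{\rho_i}-1+(q-1)\inner{U_i,\Delta}-pz_i$. Then $r_i\ge0$ for every $i$, and
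\begin{equation}\label{eq:lin}
\Delta=p\sum_iw_iz_i\,\cR U_i+\sum_iw_ir_i\,\cR U_i,\qquad
\sum_iw_ir_i=q\Bigl(\Tr\Delta-2\sum_iw_iz_i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $u_i\tp Mu_i\ge(u_i\tp g(y)u_i)^{-1}\ge e^{-\inner{U_i,\Delta}}$. Also $-\log(1-z_i)\ge z_i$. Hence
\[
e^{\rho_i}-1\ge\rho_i\ge-(q-1)\inner{U_i,\Delta}+pz_i,
\]
which says that $r_i\ge0$. Subtracting \eqref{eq:frame} from \eqref{eq:rho} gives $\Delta+(q-1)\cG\Delta=\sum_iw_i(pz_i+r_i)U_i$. Applying $\cR$ yields the first identity, and taking the trace yields the second.
\end{proof}

The next lemma compares the trace of $M$ with its determinant, as Gustafson and Narayanan~\cite{GN23} did for $p=\infty$.

\begin{lemma}[Stability]\label{lem:stab}
Let $4\le p\le\infty$ and $\kappa:=\min\{p\norm y^2,\sqrt d\,\norm y\}$. If $\kappa\le c$, then $y\in\intk$ and
\[
\tfrac12I\preceq g(y)\preceq2I,\qquad|\log\det g(y)|\lesssim\sqrt d\,\norm y,\qquad\Psi(M)\lesssim\kappa .
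\]
If $p<\infty$, then also $\sum_iw_ir_i\lesssim p\kappa$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:limit}, we may assume $p<\infty$. The hypothesis gives $\norm y^2\le\kappa<1$, and $\norm{a_i}\le1$, so $y$ is feasible. Note that $\sum_iw_i(a_i\tp h)^2\le\norm h^2$ for every $h$.

We first recover the derivative bounds of~\cite{LS19} for $\phi:=\frac12\log\det g$. Each $r_i$ is smooth, nonnegative, and zero at $y=0$, so its derivative vanishes there. Thus \eqref{eq:lin} gives
\begin{equation}\label{eq:deriv}
\mathrm Dg(0)[h]=p\,\cR T_h,\qquad T_h:=\sum_iw_i(a_i\tp h)U_i,\qquad\nabla\phi(0)=\sum_iw_ia_i .
\end{equation}
The base point was arbitrary, so $\nabla\phi(y)=\sum_iw_{y,i}a_i/(1-z_i)$. Differentiating this at $0$,
\[
\nabla^2\phi(0)[h,h]=(p+1)\sum_iw_i(a_i\tp h)^2-pq\inner{T_h,\cR T_h}\le(p+1)\norm h^2 .
\]
Cauchy--Schwarz gives $\norm{\nabla\phi(0)}\le\sqrt d$. In invariant form, $\nabla^2\phi\preceq(p+1)g$ and $\nabla\phi\tp g^{-1}\nabla\phi\le d$ at every point.

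Suppose for now that $g\preceq2I$ on the segment $[0,y]$. Then $|\phi(y)|\lesssim\sqrt d\,\norm y$ and
\[
B(y):=\phi(y)-\sum_iw_iz_i\le C\kappa .
\]
Let $q':=q/(q-1)\in(1,2]$. Young's inequality gives $w_i\,u_i\tp Mu_i\le w_{y,i}/q+w_i(1-z_i)^{2q'}/q'$. Moreover, $(1-z)^{2q'}\le1-2q'z+Cz^2$ for $|z|\le1$. Summing over $i$, we obtain $\Tr M\le d-2\sum_iw_iz_i+C\norm y^2$. Therefore
\[
\Psi(M)\le2B(y)+C\norm y^2\lesssim\kappa .
\]
For small $c$, this forces $\frac23I\preceq g(y)\preceq\frac32I$. By continuity along the segment, the provisional assumption therefore holds. Finally, \eqref{eq:lin} gives $\sum_iw_ir_i=q\,(\Psi(g(y))+2B(y))\lesssim p\kappa$.
\end{proof}

\subsection{From pointwise acceptance to a spectral gap}

The following lemma combines the half-space coupling of \cite[Lemma~2]{CK26} with cross-ratio isoperimetry. We recall the argument in \S\ref{app}.

\begin{lemma}[Acceptance implies a gap]\label{lem:gap}
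Let $4\vee\log m\le p\le\infty$ and $\min\{p\eta^2,\sqrt d\,\eta\}\le c$. If $\mathbb P_{Y\sim\mathcal P_x}(\Theta(x,Y)>1)\le\frac1{16}$ for every $x\in\intk$, then $\gap(\cT)\gtrsim\eta^2/d$ for every exponential target.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:gap} at the origin. With probability at least $63/64$ we have $\norm\xi\le8\sqrt d$. On this event, $y=\eta\xi$ has $\kappa\lesssim\min\{pd\eta^2,d\eta\}$, which is small by \eqref{eq:step}. So Lemma~\ref{lem:stab} applies, and $\Psi(g(y))\le1$. By \eqref{eq:theta}, it remains to show that $\inner{Z,\Delta}\le1$.

Suppose that the maximum in \eqref{eq:step} is attained by its second or third term. Then $\kappa\lesssim c/d^2$, and $\inner{Z,\Delta}\lesssim d\,\norm\Delta_{\rm F}\lesssim d\sqrt\kappa\lesssim\sqrt c$, as required.

Now suppose that it is attained by the first term. By \eqref{eq:lin}, \eqref{eq:deriv}, and $r_i\ge0$,
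\begin{equation}\label{eq:split}
\inner{Z,\Delta}\le\eta\,\inner{Z,\mathrm Dg(0)[\xi]}+\Bigl(\sum_iw_ir_i\Bigr)\max_i\inner{Z,\cR U_i}.
\end{equation}
Each $\cR U_i$ is deterministic and has Frobenius norm at most $1$. Diagonalizing it shows that $\E\exp(\frac14\inner{Z,\cR U_i})\le2$. Hence the maximum is at most $4\log(128m)$ with probability at least $63/64$. By Lemma~\ref{lem:stab}, the second term of \eqref{eq:split} is then at most $Cp^2d\eta^2\log m$.

The first term is the Gaussian cubic studied in \cite[Lemma~5]{CK26}. Let $J_{ijk}:=(\mathrm Dg(0)[e_k])_{ij}$, let $\overline J$ be its symmetrization, and let $\Tr_{23}J:=\sum_k\mathrm Dg(0)[e_k]e_k$. The cubic is the sum of the third-order Hermite polynomial with coefficients $\overline J$ and the linear form $2\inner{\Tr_{23}J,\xi}$. By orthogonality,
\[
\E\inner{Z,\mathrm Dg(0)[\xi]}^2\le6\norm J_{\rm F}^2+4\norm{\Tr_{23}J}^2 .
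\]
Define $(\Phi B)_i:=\sqrt{w_i}\inner{U_i,B}$. Then $\cG=\Phi^*\Phi$, and $\norm{\Phi B}^2\le\sum_iw_i\norm{Bu_i}^2=\norm B_{\rm F}^2$. We can rewrite \eqref{eq:deriv} as $\mathrm Dg(0)[h]=\Phi^*Nh$, where
\[
N:=p\,(I+(q-1)\Phi\Phi^*)^{-1}W_0^{1/2}A,\qquad\norm N_{\rm F}\le\sqrt d\,\norm N_{\rm op}\le p\sqrt d .
\]
Thus $\norm J_{\rm F}\le p\sqrt d$. If $n_i$ is the $i$-th row of $N$, then $\Tr_{23}J=\sum_i\inner{u_i,n_i}\sqrt{w_i}\,u_i$, which has norm at most $\norm N_{\rm F}$ by \eqref{eq:frame}. By Chebyshev's inequality, the first term of \eqref{eq:split} is at most $Cp\sqrt d\,\eta$ with probability at least $63/64$.

For small $c$, the two terms sum to at most $1$. The total failure probability is at most $3/64<1/16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} via traps and a slow coordinate}

The polytope is a product. One factor has a coordinate along which the ellipsoid is almost $\sqrt d$ times too thin, which rules out short steps. The other factors contain points from which almost every long step is rejected. We state these ingredients, assemble them, and then prove them.

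Throughout, $d$ is the dimension of the whole product and is large, and
\[
\ell:=\log d,\qquad\Lambda:=\ell^{20}.
\]
An event is \emph{overwhelming} if it has probability $1-e^{-\Omega(\ell^2)}$. An intersection of polynomially many such events is overwhelming.

\subsection{The building blocks}

\begin{lemma}[A slow coordinate]\label{lem:slow}
There is a polytope of dimension at most $d/4$, with at most $d$ constraints and a coordinate $t$, such that under the uniform distribution
\[
\E\,(g_p^{-1})_{tt}\lesssim\frac{\ell^{10}}d\,\Var t\qquad\text{for all }\ell^5\le p\le\infty .
\]
\end{lemma}

We call a point $x_0$ an \emph{$\eta$-trap} if $\Theta(x_0,Y)\ge\ell^2$ with overwhelming probability for $Y\sim\mathcal P_{x_0}$.

\begin{lemma}[One trapped factor suffices]\label{lem:trap}
If $\K_1$ contains an $\eta$-trap, then the walk on $\K_1\times\K_2$ with uniform target has $\gap(\cT)\le e^{-\Omega(\ell^2)}$.
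\end{lemma}

Since $\Theta$ adds over factors, we can build traps from many copies of a smaller polytope. In the next three lemmas, $Y$ is a proposal from the origin of that polytope. The first lemma handles very long steps, and the second handles $p$ below $d$.

\begin{lemma}[The cube]\label{lem:cube}
On $[-1,1]^n$ with $n\ge d/2$, we have $\Theta(0,Y)\gtrsim d\eta\,(1\wedge p\eta)$ with overwhelming probability, for all $\eta>0$ and $4\le p\le\infty$.
\end{lemma}

\begin{lemma}[A symmetric block]\label{lem:sym}
Let $\ell^5\le p\le d$ and $n=\lfloor p/2\rfloor$. There is a polytope in $\R^n$ with at most $2n^2$ constraints on which $\Theta(0,Y)\gtrsim np^2\eta^2$ with overwhelming probability, for every $\eta\le\ell^{-6}/p$.
\end{lemma}

The main construction handles $p$ above $d$. To state it, put
\[
\omega:=1\wedge p\eta,\qquad\bar\eta:=\eta/\omega=\eta\vee p^{-1}.
\]

\begin{lemma}[A tilted cube with clamps]\label{lem:tilt}
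For $\Lambda\le n\le d$, $0<\lambda<1/n$, and $4\le p\le\infty$, there is a polytope in $\R^n$ with at most $n^2$ constraints and the following property. Whenever $\eta\ge d^{-3}$ satisfies
\begin{equation}\label{eq:window}
\Lambda\lambda^2n\le\bar\eta\le\lambda\omega/\Lambda,
\end{equation}
we have $\Theta(0,Y)\gtrsim\lambda\omega n^2$ with overwhelming probability.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\K$ be the product of the polytope of Lemma~\ref{lem:slow}, a polytope $\K'$ of dimension at most $d/4$ chosen below, and a cube in the remaining coordinates. The test function $F=t$ satisfies $\E(F(X_1)-F(X_0))^2\le\eta^2\,\E(g^{-1})_{tt}$, which proves (i).

For (ii), set $\eta_1:=\Lambda^{10}\eta_\star$ and $D:=\lfloor d/\Lambda^2\rfloor$. By Lemma~\ref{lem:trap}, it suffices to find, for each $\eta\ge\eta_1$, a factor of $\K$ that contains an $\eta$-trap.

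\paragraph{Case $p<\Lambda D$.}
Let $\K'$ consist of $\lfloor d/(4n)\rfloor$ copies of the block in Lemma~\ref{lem:sym}. If $\eta_1\le\eta\le\ell^{-6}/p$, then on $\K'$ we have $\Theta\gtrsim dp^2\eta^2\ge\Lambda^{20}$. If $\eta>\ell^{-6}/p$, then on the cube we have $\Theta\gtrsim d\ell^{-12}/p\ge\ell^8$.

\paragraph{Case $p\ge\Lambda D$.}
If $\eta\ge1/(\Lambda D)$, then $p\eta\ge1$, and on the cube we have $\Theta\gtrsim\Lambda$. We cover the remaining range by $O(\ell)$ intervals $[\eta_0,2\eta_0]$ with $\eta_1\le\eta_0\le1/(\Lambda D)$. Fix one of them, let $\omega_0$ and $\bar\eta_0$ correspond to $\eta_0$, and choose
\[
n:=\Bigl\lceil D\wedge\frac1{D\bar\eta_0}\Bigr\rceil,\qquad\lambda:=\frac{4\Lambda}{nD\omega_0}.
\]
Since $\bar\eta_0\le1/(\Lambda D)$, we have $\Lambda\le n\le D$ and $nD\bar\eta_0\le2$. For $\eta\in[\eta_0,2\eta_0]$, it follows that $\bar\eta\le2\bar\eta_0\le\lambda\omega/\Lambda$. The other inequality in \eqref{eq:window} holds once $nD^2\omega_0^2\bar\eta_0\ge16\Lambda^3$, and indeed
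\[
nD^2\omega_0^2\bar\eta_0\ge\min\{D^3\eta_0\omega_0,\ D\omega_0^2\}=\min\{D^3\eta_0,\ D^3p\eta_0^2,\ Dp^2\eta_0^2,\ D\}\gtrsim\Lambda^4 .
\]
The last step uses each of the three terms in $\eta_\star$. Note that \eqref{eq:window} implies $\lambda<1/n$. By Lemma~\ref{lem:tilt}, a product of $\lfloor D/n\rfloor$ copies of this block has $\Theta\gtrsim\lambda\omega_0nD=4\Lambda$. Let $\K'$ be the product of these polytopes over all the intervals. Its dimension is $O(\ell D)\le d/4$.

In both cases every block of $\K'$ has dimension at most $d/\Lambda$. Thus $\K$ has $O(d^2/\Lambda)\le d^2$ constraints.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}

\paragraph{Why this polytope?}
In a cube, a small displacement $y_i$ shifts weight between two opposite facets, by an amount $t_i=\tanh(py_i)$. If the facets are tilted by $\lambda$, this shift adds $\lambda(t_i+t_j)$ to the entry $\Delta_{ij}$. Such a change is large in Frobenius norm, but it is uncorrelated with $\xi_i\xi_j$. We therefore add a facet with normal $e_i+e_j$, which has almost no weight at the origin but prevents $\Delta_{ij}$ from becoming negative. The clamped value $\lambda(t_i+t_j)_+$ does correlate with $\xi_i\xi_j$.

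\begin{proof}
Let $v_i:=\mathbf 1-e_i$, $b_{i\pm}:=\pm e_i+\lambda v_i$, and $b_{ij}:=e_i+e_j$. Consider matrices of the form
\begin{equation}\label{eq:form}
G=\sum_i\alpha_i\Bigl(\frac{1+\sigma_i}2\,b_{i+}b_{i+}\tp+\frac{1-\sigma_i}2\,b_{i-}b_{i-}\tp\Bigr)+\sum_{i<j}c_{ij}b_{ij}b_{ij}\tp,
\end{equation}
with $\alpha_i>0$, $c_{ij}=c_{ji}>0$, and $|\sigma_i|<1$. Their entries are
\begin{equation}\label{eq:entries}
G_{ii}=\alpha_i+\lambda^2\sum_{k\ne i}\alpha_k+\sum_{j\ne i}c_{ij},\qquad
G_{ij}=\lambda(\alpha_i\sigma_i+\alpha_j\sigma_j)+\lambda^2\sum_{k\ne i,j}\alpha_k+c_{ij}.
\end{equation}
The choice $\alpha_i=\alpha:=(1+3\lambda^2(n-1))^{-1}$, $\sigma_i=-\lambda n/2$, $c_{ij}=2\lambda^2\alpha$ gives $G=I$. We take the system generated by this decomposition, with normals in the directions $b_{i\pm}$ and $b_{ij}$. It defines a bounded set because $\lambda n<1$.

We may assume $p<\infty$. Indeed, \eqref{eq:window} does not depend on $p$ once $p\ge1/\eta$, so the conclusion passes to $p=\infty$ by Fact~\ref{fact:limit} and Fatou's lemma. From \eqref{eq:window},
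\begin{equation}\label{eq:small}
\lambda n\le\omega\Lambda^{-2},\qquad n\bar\eta\le\Lambda^{-3},\qquad\lambda\ge d^{-3}.
\end{equation}

\paragraph{The event.}
Let $y=\eta\xi$ and $t_i:=\tanh(p\eta\xi_i)$. With overwhelming probability, $\norm\xi_\infty\le\ell$, $\norm\xi^2\le4n$, at most $n\Lambda^{-1/4}$ coordinates have $|\xi_i|\le\Lambda^{-1/4}$, and
\begin{equation}\label{eq:U}
\sum_{i\ne j}(t_i+t_j)_+\,\xi_i\xi_j\ge c\,\omega n^2 .
\end{equation}
To see \eqref{eq:U}, condition on $\norm\xi_\infty\le\ell$. The coordinates remain independent and symmetric, and $|t_i|\le\omega\ell$. Averaging over signs gives
\[
\E[(t_1+t_2)_+\xi_1\xi_2]=\tfrac12\,\E\bigl[|\xi_1\xi_2|\,(|t_1|\wedge|t_2|)\bigr]\gtrsim\omega .
\]
Each summand is bounded by $2\omega\ell^3$. Hoeffding's inequality for $U$-statistics~\cite{Hoe63} therefore bounds the failure probability by $e^{-cn/\ell^6}$.

The rest of the proof is deterministic. By \eqref{eq:rho}, $g(y)$ has the form \eqref{eq:form}, and $\alpha_i,\sigma_i,c_{ij}$ now denote its coefficients. Put $E:=M-I$. Lemma~\ref{lem:stab}, applied in dimension $n$, gives
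\begin{equation}\label{eq:apriori}
\tfrac12I\preceq g(y)\preceq2I,\qquad\norm\Delta_{\rm F}^2+\norm E_{\rm F}^2\lesssim n\eta\omega,\qquad\Tr E\ge\log\det M\ge-Cn\eta .
\end{equation}
We write $\avg$ for an average over $i$. For arrays indexed by pairs $i\ne j$, we write $X_{ij}\approx X'_{ij}$ if the average of $|X_{ij}-X'_{ij}|$ is $O(\lambda\omega\Lambda^{-1/4})$. By \eqref{eq:window}, errors of order $\bar\eta\ell$ or $\lambda^2n$ are within this tolerance.

\paragraph{The tilted facets.}
The vectors $b_{i\pm}$ have equal norms, and $b_{i+}\tp Mb_{i+}-b_{i-}\tp Mb_{i-}=4\lambda\,e_i\tp Ev_i$. Their weights at the origin lie in $[\frac14,1]$, so \eqref{eq:small} gives $-\log(1-z_{i\pm})=\pm y_i+O(\eta/\Lambda)$. By \eqref{eq:rho},
\[
\operatorname{artanh}\sigma_i=-\operatorname{artanh}\frac{\lambda n}2+\frac{\rho_{i+}-\rho_{i-}}2=p\eta(\xi_i+\delta_i),\qquad
|\delta_i|\lesssim\frac1\Lambda+\frac\lambda\eta\,|e_i\tp Ev_i| .
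\]
Since $\avg|e_i\tp Ev_i|\le\norm E_{\rm F}$, we have $\avg|\delta_i|\lesssim\Lambda^{-1}+(\lambda^2n/\bar\eta)^{1/2}\lesssim\Lambda^{-1/2}$. If $p\eta\le1$, we use $|\sigma_i-t_i|\le\omega|\delta_i|$. Otherwise we use $|\sigma_i-t_i|\lesssim1\wedge|\delta_i/\xi_i|$, which holds because $x\tanh'x$ is bounded. In both cases,
\[
\avg|\sigma_i-t_i|\lesssim\omega\Lambda^{-1/4}.
\]
Next, \eqref{eq:entries} and $g(y)\preceq2I$ give $\alpha_i\le2$ and $c_{ij}\le2$, and then $c_{ij}\le|\Delta_{ij}|+4\lambda$. Substituting this into the diagonal entries yields $\avg|\alpha_i-1|\lesssim\norm\Delta_{\rm F}+\lambda n\lesssim\Lambda^{-1}$. Since $|t_i|\le\omega\ell$, the off-diagonal entries satisfy
\begin{equation}\label{eq:drive}
\Delta_{ij}\approx\lambda(t_i+t_j)+c_{ij}.
\end{equation}

\paragraph{The clamps.}
Every rank-one term in \eqref{eq:form} has coefficient at least $\lambda^2\ge d^{-6}$ at the origin and at most $2$ at $y$. Thus $\rho\le C\ell$ for every constraint. Also $|z|\le2\eta\ell$. By \eqref{eq:rho}, every unit normal $u$ therefore satisfies
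\begin{equation}\label{eq:upperE}
u\tp Eu\le C\bar\eta\ell .
\end{equation}
Averaging this over $b_{i+}$ and $b_{i-}$ gives $E_{ii}+\lambda^2v_i\tp Ev_i\le C\bar\eta\ell$, and hence $E_{ii}\le C\bar\eta\ell$. Together with the lower bound on $\Tr E$ in \eqref{eq:apriori}, this implies $\avg|E_{ii}|\lesssim\bar\eta\ell$.

The matrix $E+\Delta=\Delta M\Delta$ is positive semidefinite with trace $O(n\eta)$. So both its diagonal and its off-diagonal entries are $O(\eta)$ on average in absolute value. Writing $\widehat E_{ij}:=\frac12b_{ij}\tp Eb_{ij}=E_{ij}+\frac12(E_{ii}+E_{jj})$, we conclude that
\begin{equation}\label{eq:inverse}
\avg|\Delta_{ii}|\lesssim\bar\eta\ell,\qquad-\widehat E_{ij}\approx\Delta_{ij}.
\end{equation}
Now consider the constraint with normal $b_{ij}$. If its $\rho$ is at most $0$, then $c_{ij}\le2\lambda^2$. If its $\rho$ is positive, then $\widehat E_{ij}\ge-C\eta\ell$ by \eqref{eq:rho}. Combining these with \eqref{eq:upperE} and $c_{ij}>0$ gives $|\min\{c_{ij},-\widehat E_{ij}\}|\lesssim\bar\eta\ell$. Inserting \eqref{eq:drive} and \eqref{eq:inverse},
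\[
0\approx\min\{\Delta_{ij}-\lambda(t_i+t_j),\ \Delta_{ij}\}=\Delta_{ij}-\lambda(t_i+t_j)_+ .
\]
The entries of $Z$ are at most $\ell^2$ in absolute value. Hence \eqref{eq:theta} and \eqref{eq:U} yield
\[
2\Theta(0,y)\ge\inner{Z,\Delta}\ge\lambda\omega n^2\bigl(c-O(\ell^2\Lambda^{-1/4})\bigr)\gtrsim\lambda\omega n^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sym}}

\begin{proof}
Take the polytope generated by the $2n(n-1)$ vectors $u=(\pm e_i\pm e_j)/\sqrt2$, each with weight $w=1/(2(n-1))$. Note that $n\asymp p$ and $w^{1/p}\asymp1$. By central symmetry, the linear term in \eqref{eq:lin} vanishes, so
\[
\Delta+(q-1)\cG\Delta=S:=w\sum_ur_u\,uu\tp,\qquad q\Tr\Delta=\Tr S .
\]
A direct computation gives, for $i\ne j$,
\[
(\cG\Delta)_{ij}=\frac{\Delta_{ij}}{n-1},\qquad(\cG\Delta)_{ii}=\frac{(n-2)\Delta_{ii}+\Tr\Delta}{2(n-1)} .
\]
Let $\beta:=\max_ur_u$ and $t:=p\norm y_\infty$. Then $|S_{ij}|\le2w\beta$ and $0\le S_{ii}\le\beta$, so every entry of $\Delta$ is $O(\beta/p)$. It follows that $\norm\Delta_{\rm op}\lesssim\beta$, $|u\tp\Delta u|\lesssim\beta/p$, and $\norm{\Delta u}^2\lesssim\beta^2/p$.

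If $\beta,t\le c$, then $u\tp Mu=1-u\tp\Delta u+O(\beta^2/p)$. Substituting into \eqref{eq:rho} and the definition of $r_u$ gives
\begin{align*}
\rho_u&=-(q-1)u\tp\Delta u+pz_u+\tfrac12pz_u^2+O(\beta^2+t^3),\\
r_u&=\tfrac12p(p+1)z_u^2+O(\beta^2+\beta t+t^3).
\end{align*}
In particular, $\beta\le C(t^2+\beta^2)$. Since $\beta$ is continuous along $[0,y]$ and vanishes at $0$, we have $\beta\lesssim t^2$ whenever $t$ is sufficiently small. Summing over the four choices of signs gives $S_{ij}=w^{1+2/p}p(p+1)y_iy_j+O(t^3/p)$. Therefore, for some $\gamma\asymp1$,
\[
\Delta_{ij}=\gamma p\,y_iy_j+O(t^3/p)\quad(i\ne j),\qquad\Delta_{ii}=O(t^2/p).
\]
With overwhelming probability, $\norm\xi_\infty\le\ell$ and $\norm\xi^2\ge n/2$. Then $t\le p\eta\ell\le\ell^{-5}$ and $\sum_{i\ne j}\xi_i^2\xi_j^2\ge n^2/8$. Hence
\[
2\Theta(0,y)\ge\inner{Z,\Delta}\ge p\eta^2n^2\bigl(\gamma/8-O(p\eta\ell^5)-O(\ell^4/n)\bigr)\gtrsim np^2\eta^2.\qedhere
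\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}

We attach to $t$ many constraints that cut off almost no volume but carry substantial weight at typical points.

\begin{proof}
Let $\delta:=\ell^{-2}$, $k:=\lceil\ell^6\rceil$, and $N:=\lfloor d/(10k)\rfloor$. The polytope has coordinates $t$, $v_j$, $x_{ji}$, $x'_{ji}$, for $j\le N$ and $i\le k$, and constraints
\[
\tfrac12+\delta\le t\le\tfrac12+2\delta,\qquad0\le x_{ji}\le v_j\le x'_{ji}\le1,\qquad v_j\le t .
\]
By Fact~\ref{fact:limit}, we may assume $p<\infty$.

View the coordinates as nodes, all constants as one ground node, and each constraint as an edge $e$ with slack $s_e$. By \eqref{eq:fixed}, $g$ is the grounded Laplacian with conductances $c_e=\tau_e^{q-1}/s_e^2$. Here $\tau_e=R_e/s_e^2\le1$, and $R_e$ is the effective resistance across $e$. Each $v_j$ is joined to $t$ by one edge and to the ground by $2k$ paths of two edges. If a path has slacks $s_1,s_2$, we call $|s_1-s_2|$ its \emph{imbalance}.

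\paragraph{Typical points.}
Without the constraints $v_j\le t$, the coordinate $t$ is uniform, the $v_j$ are independent $\mathrm{Beta}(k+1,k+1)$ variables, and the other coordinates are conditionally independent and uniform. Since $k\delta^2\asymp\ell^2$, Chernoff bounds show that the following event is overwhelming. For every $j$, we have $|v_j-\frac12|\le\delta/2$, some path at $v_j$ has imbalance at most $\delta^2/200$, and only $O(\ell^2)$ paths at $v_j$ have imbalance at most $100\delta^2$. The omitted constraints hold on this event. So the event is also overwhelming in the polytope, and $\Var t\asymp\delta^2$ there.

Fix a point in this event and an index $j$. Let $c_0$ and $s_0\in[\delta/2,5\delta/2]$ be the conductance and slack of the edge from $v_j$ to $t$. Let $\Gamma$ be the total conductance of the $2k$ paths, and let $R$ be the effective resistance from $v_j$ to the ground. Since $(g^{-1})_{tt}\le\delta^2/4$ everywhere, we have $\sqrt R\le s_0+\delta/2\le3\delta$.

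Consider a path whose edge $1$ meets the ground and whose edge $2$ meets $v_j$. Eliminating its middle node gives
\begin{equation}\label{eq:path}
R_1=\frac1{c_1+c_2}+\beta^2R,\qquad R_2=\frac1{c_1+c_2}+(1-\beta)^2R,\qquad\beta:=\frac{c_2}{c_1+c_2}.
\end{equation}

\paragraph{The edge to $t$ has large conductance.}
We have $s_1+s_2\ge2/5$, so the edge $e$ of the path with the larger slack has $c_e\le25\tau_e^{q-1}\le25$. Suppose that the imbalance exceeds $100\delta^2$. Then $|s_1^2-s_2^2|\ge40\delta^2$, whereas $|R_1-R_2|\le9\delta^2$ by \eqref{eq:path}. Hence $R_e\le s_e^2-31\delta^2$. As $q\delta^2\ge\ell/2$, this gives $c_e\le25/d$.

It follows that $\Gamma\lesssim\ell^2=o(\delta^{-2})$. The effective resistance from $v_j$ to $t$, or to the ground, is at least $1/(c_0+\Gamma)$. Therefore $s_0^{-2}-\Gamma\le c_0\le s_0^{-2}$, and
\[
c_0\asymp\delta^{-2},\qquad R\ge\delta^2/5 .
\]

\paragraph{The paths conduct.}
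Take a path with imbalance at most $\delta^2/200$. Its squared slacks differ by a factor of at most $1+\delta^2/10$. If $\beta<1/4$, then \eqref{eq:path} and $R_1\le1$ give $R_2\ge R_1+R/2\ge(1+\delta^2/10)R_1$. Then $\tau_2\ge\tau_1$, so $c_2/c_1\ge s_1^2/s_2^2\ge1/2$, which contradicts $\beta<1/4$. Symmetrically, $\beta\le3/4$. The conductance of this path is thus $\beta(1-\beta)(c_1+c_2)\ge3/(16R_1)\ge3/16$.

Each $j$ therefore joins $t$ to the ground with conductance $c_0\Gamma/(c_0+\Gamma)\gtrsim1$. These connections are in parallel, so $(g^{-1})_{tt}\lesssim1/N$ on the event. Its complement contributes negligibly. We conclude that $\E(g^{-1})_{tt}\lesssim\ell^6/d\asymp\ell^{10}d^{-1}\Var t$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:trap} and~\ref{lem:cube}}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Write $\Theta=\Theta_1+\Theta_2$. The acceptance probability is at most $\mathbb I\{\Theta_1\le\ell^2/2\}+e^{-\ell^2/2}e^{-\Theta_2}$. When the second component of the current point is uniform on $\K_2$,
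\[
\E e^{-\Theta_2}=\frac1{\operatorname{vol}\K_2}\int_{\K_2}\int_{\K_2}\mathsf p_y(x)\,\mathrm dx\,\mathrm dy\le1 .
\]
The metric is continuous by Lemma~\ref{lem:stab}, and a proposal almost surely misses the boundary. By Fatou's lemma, $\mathbb P(\Theta_1\le\ell^2/2)\le e^{-\Omega(\ell^2)}$ from every point of a sufficiently small neighborhood $V$ of the trap. Now take the indicator of $V\times\K_2$ as the test function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
On $[-1,1]$, solving \eqref{eq:fixed} gives $g(y)=2^{2/p}e^{2\psi(y)}$, where
\[
\psi(y):=\frac1p\log\frac{(1-y)^{-p}+(1+y)^{-p}}2\ge\frac1p\log\cosh(py)\gtrsim|y|\,(1\wedge p|y|).
\]
For $p=\infty$, this means $\psi(y)=-\log(1-|y|)$. The proposal is $\eta'\xi$ with $\eta'=2^{-1/p}\eta$. If $\eta'\ge1$, it is feasible with probability at most $0.7^n$. Suppose $\eta'<1$. Since $\psi$ is even and convex with $\psi(0)=0$, a feasible proposal has
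\[
\Theta=\sum_i\Bigl(\frac{\xi_i^2}2\bigl(e^{2\psi(\eta'\xi_i)}-1\bigr)-\psi(\eta'\xi_i)\Bigr)\ge\sum_i(\xi_i^2-1)\,\psi(\eta'\xi_i)\ge\psi(\eta')\sum_i(\xi_i^2-1)|\xi_i| .
\]
The last summands are independent, bounded below, and have mean $\sqrt{2/\pi}$. Their sum exceeds $n/2$ with probability $1-e^{-cn}$.
\end{proof}

\section{Applications}

We now deduce the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:LS}]
Theorem~\ref{thm:upper} gives $\gap(\cT)\gtrsim1/(d^2\log^3m)$. Substitute this into \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:John}]
Take the polytope of Theorem~\ref{thm:lower} for $p=\infty$, and set $\eta=r/\sqrt d$. The uniform proposal has covariance $r^2g(x)^{-1}/(d+2)$, so the proof of part (i) applies unchanged. Its density is at most
\[
\Gamma(d/2+1)\,(2e/d)^{d/2}\,\mathsf p_x(y)\lesssim\sqrt d\;\mathsf p_x(y).
\]
For a uniform target, the density of an accepted move is the minimum of the forward and backward proposal densities. Hence the gap of John's walk is at most $C\sqrt d$ times that of the Gaussian walk, and part (ii) also applies. The bound on conductance follows from Cheeger's inequality~\cite{LS88}, which says that the gap is at least a constant times the squared conductance.
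\end{proof}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:limit}]
Since $\tau_i\le1$, the matrices $g_p^{-1}$ are bounded, and each limit point satisfies the constraints defining $g_\infty^{-1}$. By \eqref{eq:fixed} and \eqref{eq:holder}, $\Tr(g_pg_\infty^{-1})\le(1+o(1))d$. The arithmetic--geometric mean inequality gives $\det g_\infty^{-1}\le(1+o(1))\det g_p^{-1}$. Every limit point is therefore the unique maximizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $\norm h_x^2:=h\tp g(x)h$, and let $\norm{y-x}_x\le\eta/10$. In coordinates normalized at $x$, Lemma~\ref{lem:stab} gives
\[
2\,\mathrm{KL}(\mathcal P_y\,\|\,\mathcal P_x)=\Psi(M)+\norm y^2/\eta^2\le\tfrac18 .
\]
By Pinsker's inequality, the two proposals are within total variation $1/4$. The set $H:=\{z:\theta\tp z\le\theta\tp x\wedge\theta\tp y\}$ has mass at least $1/2$ under one of them, so $\int_H\mathsf p_x\wedge\mathsf p_y\ge1/4$. Removing the points with $\Theta(x,z)>1$ or $\Theta(y,z)>1$ leaves mass at least $1/8$. Each remaining point is accepted from both $x$ and $y$ with probability at least $1/e$. Thus $\cT_x$ and $\cT_y$ have common mass at least $\beta:=1/(8e)$.

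If $x\pm h\in\K$, then $|a_{x,i}\tp h|\le1$ for all $i$, so $\norm h_x^2\le e^2d$ by \eqref{eq:fixed} and \eqref{eq:holder}. By Fact~\ref{fact:limit}, this also holds for $p=\infty$. For a chord of $\K$ through $x',x,y,y'$ in this order, with endpoints $x'$ and $y'$, the cross-ratio distance therefore satisfies
\[
d_\K(x,y):=\frac{\norm{x-y}\,\norm{x'-y'}}{\norm{x'-x}\,\norm{y-y'}}\ge\frac{\norm{x-y}}{\norm{x'-x}\wedge\norm{y'-x}}\ge\frac{\norm{x-y}_x}{e\sqrt d}.
\]
By \cite[Theorem~2.5]{LV07}, every measurable partition $S_1,S_2,S_3$ of $\K$ obeys $\pi_\theta(S_3)\ge d_\K(S_1,S_2)\,\pi_\theta(S_1)\,\pi_\theta(S_2)$.

Given $S$ with $\pi_\theta(S)\le1/2$, let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the interior points that cross to the other side with probability less than $\beta/2$. The overlap bound gives $d_\K(S_1,S_2)\gtrsim\eta/\sqrt d$. It follows that $\pi_\theta(S_3)\gtrsim\eta\,\pi_\theta(S)/\sqrt d$. This is immediate if $S_1$ or $S_2$ has less than half the mass of its side, and otherwise it follows from the isoperimetric inequality. By reversibility, the flow out of $S$ is at least $\beta\pi_\theta(S_3)/4$. The conductance is thus $\Omega(\eta/\sqrt d)$, and Cheeger's inequality~\cite{LS88} completes the proof.
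\end{proof}

\end{document}
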